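\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\EE{\mathbb{E}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\eps{\varepsilon}
\DeclareMathOperator*{\osc}{osc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title[Birth-death sampling beyond the Monte Carlo rate]{Birth-death Langevin Sampling with Finitely Many Particles: Barrier-free Convergence beyond the Monte Carlo Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adding a birth-death term to the Fokker-Planck equation makes its convergence rate independent of the potential barrier. The corresponding algorithm uses $N$ particles and a kernel density estimate, and it has been open whether the acceleration survives these two approximations. We prove that it does, on the torus in any fixed dimension, with $N$ polynomial in the barrier height. We then show that the algorithm can be far more accurate than exact independent sampling. For analytic potentials and a small diffusion coefficient, it recovers the relative weights of the dominant modes with time-averaged error $1/N$, up to a factor polynomial in the barrier height and $\log N$. For a fixed target, the kernel density estimate has uniform relative error $(\log N)^C/N$ in the same sense, and keeps it for a superpolynomially long time. The proof uses a Lyapunov functional whose dissipation also controls the noise of the birth-death events.
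\end{abstract}

\maketitle

\section{Introduction}

When a density $\pi=e^{-V}$ has several modes, the hardest quantities to compute are usually their relative weights. Langevin dynamics learns these weights by crossing the barriers between the modes, which takes a time exponential in the barrier height. Lu, Lu and Nolen \cite{LLN} proposed to move mass between modes by killing and duplicating particles. They studied the equation
\begin{equation}\label{eq:pde}
\partial_t\rho_t=\nabla\cdot(\nabla\rho_t+\rho_t\nabla V)-\rho_t\Big(\log\frac{\rho_t}{\pi}-\int\rho_t\log\frac{\rho_t}{\pi}\Big)
\end{equation}
and proved that, if $\rho_0\ge e^{-M}\pi$ and $\mathrm{KL}(\rho_0|\pi)\le1$, it converges at a rate that does not depend on $V$.

Their algorithm, the birth-death accelerated Langevin sampler (BDLS), replaces $\rho_t$ inside the logarithm by a kernel density estimate built from $N$ particles. In \cite{LLN} the large particle limit is derived formally, and both the rigorous analysis of BDLS and the choice of the kernel width are left open. The difficulty is closely tied to metastability. On the range of $\pi$ the logarithm has Lipschitz constant $1/\min\pi$, which is exponential in the barrier. A standard propagation of chaos argument therefore needs at least exponentially many particles, and this cancels the acceleration.

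\subsection{Contribution.}
We analyze BDLS in continuous time, with its original jump rates and Gaussian kernel.

Theorem \ref{thm:poly} shows that the acceleration survives. Under the condition $\rho_0\ge e^{-M}\pi$, the error of BDLS decays like $Me^{-t}$ down to any prescribed accuracy, with a number of particles polynomial in the Lipschitz constant of $V$.

Our main result, Theorem \ref{thm:main}, describes an effect that \eqref{eq:pde} does not reveal. The birth-death events remove most of the sampling noise of the ensemble. When the diffusion coefficient is about $1/N$, the error on the dominant modes is about $1/N$, whereas $N$ independent samples from $\pi$ have error of order $N^{-1/2}$. All constants are again polynomial in the barrier. We also compute the leading term of the kernel bias. It is proportional to the diffusion coefficient, so that a kernel width of order $1/\mathrm{polylog}(N)$ suffices.

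\subsection{Related works.}
Lu, Slep\v cev and Wang \cite{LSW} weakened the assumptions of \cite{LLN} and proved convergence of a kernelized mean field equation as the width tends to zero. Pampel et al.\ \cite{PHHV} pointed out that the kernel biases the equilibrium and proposed a correction. Other variants appear in \cite{LWZ,TL}. The convergence rates in these works concern infinitely many particles. The closest result on particles is due to Lazi\'c, Liu and Majka \cite{LLM}. They prove propagation of chaos without a rate, for weighted particles without diffusion on a fixed time interval, and they state the quantitative analysis as an open problem. To our knowledge no quantitative error bound for BDLS was available.

Monmarch\'e \cite{Mon} corrects mode weights by reweighting, and obtains the Monte Carlo rate in a model problem. Han, Iyer and Slep\v cev \cite{HIS} prove polynomial complexity at low temperature for annealed sequential Monte Carlo. Rates faster than $N^{-1/2}$ are known for methods designed for that purpose, such as sequential quasi-Monte Carlo \cite{GC}, determinantal processes \cite{BH} and kernel thinning \cite{DM}. Nearest in spirit is the work of Delyon and Portier \cite{DP}, who beat $N^{-1/2}$ by weighting independent points with the inverse of a high order kernel estimate. Here the points have equal weights, and the gain is produced and maintained by the dynamics.

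Several ingredients of our proofs have precedents. Quadratic Lyapunov functionals for symmetric competition models go back to MacArthur \cite{Mac}; see also \cite{JR} and, for neural networks, \cite{RJBV}. Comparing an empirical measure with a smooth solution in an interaction energy is the modulated energy method \cite{Ser}. The setting of Theorem \ref{thm:poly} is that of moderate interaction \cite{Oel}. For a deterministic sampler, Klebanov \cite{Kle} used the kernel estimate, rather than the empirical measure, as the approximation of the target.

\section{The birth-death particle system}

\subsection{The sampler.}
Let $\pi=e^{-V}$ be a smooth probability density on $\T^d=\R^d/\mathbb Z^d$, and let $\cL=\Delta-\nabla V\cdot\nabla$. We write $K_s$ for the periodized Gaussian density with covariance $s^2I$. Fix a width $h\in(0,1/2]$ and put $K=K_h$. Given particles $x^1_t,\dots,x^N_t$, let
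\[
\mu^N_t=\frac1N\sum_{i=1}^N\delta_{x^i_t},\qquad r^N_t=K*\mu^N_t,\qquad
\Lambda_t=\log\frac{r^N_t}{\pi}-\int\log\frac{r^N_t}{\pi}\,d\mu^N_t .
\]
The normalization of $\pi$ does not affect $\Lambda_t$. The particles start as independent samples from a density $\rho_0$ and evolve by two rules.

Step 1: between jumps, $dx^i_t=-\kappa\nabla V(x^i_t)\,dt+\sqrt{2\kappa}\,dW^i_t$, with independent Brownian motions.

Step 2: at rate $|\Lambda_t(x^i_t)|$, particle $i$ picks an index $j$ uniformly in $\{1,\dots,N\}$. If $\Lambda_t(x^i_t)>0$, particle $i$ is replaced by a copy of particle $j$. Otherwise $j$ is replaced by a copy of $i$.

For $\kappa=1$ this is the process of \cite[Section 5 and Appendix B]{LLN}. Any $\kappa>0$ gives that same process in the coordinates $x/\sqrt\kappa$, so $\kappa$ only fixes the unit of length. For $\kappa=0$ it is the pure birth-death sampler, which evaluates $V$ only at the $N$ initial points. We regard $r^N_t$ as the output. It is the law of a uniformly chosen particle plus a Gaussian of width $h$.

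The jump rates are bounded, so the process is well defined. Since $\mu^N_t(\Lambda_t)=0$, the drift of $\mu^N_t(\varphi)$ is $\mu^N_t(\kappa\cL\varphi-\Lambda_t\varphi)$ for every smooth $\varphi$.

\subsection{Removing the nonlocal term.}
Define an auxiliary mass $m_t>0$ by
\[
m_0=1,\qquad \frac{d}{dt}\log m_t=-\int\log\frac{m_tr^N_t}{\pi}\,d\mu^N_t,
\]
and set $\mu_t=m_t\mu^N_t$ and $r_t=K*\mu_t$. By the product rule,
\begin{equation}\label{eq:unnorm}
d\mu_t=\Big(\kappa\cL^*\mu_t-\mu_t\log\frac{r_t}{\pi}\Big)dt+\text{martingale}.
\end{equation}

\section{Analysis of the sampler}

\subsection{Lyapunov structure}
We first explain the mechanism informally. Suppose that $\kappa=0$, ignore the martingale in \eqref{eq:unnorm}, and suppose that $\pi=K*\nu$ for some $\nu$. Then
\begin{equation}\label{eq:H}
\frac{d}{dt}\iint K(x-y)\,d(\mu_t-\nu)(x)\,d(\mu_t-\nu)(y)=-2\int(r_t-\pi)\log\frac{r_t}{\pi}\,d\mu_t=:-2D_t\le0 .
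\end{equation}
This needs no lower bound on $\pi$ or $r_t$. Moreover, the average jump rate is at most of order $\sqrt{D_t}$ (Lemma \ref{lem:act}), so the jumps feed the energy at rate $\sqrt{D_t}/N$. The Brownian motions feed it at rate $\kappa/N$. Balancing these against the dissipation suggests $D_t\approx\kappa/N+1/N^2$. Thus for $\kappa\approx1/N$ one expects $|r_t-\pi|\approx1/N$ at the particles.

\subsection{Convergence analysis}
The proofs are in the appendices. We begin with the scaling $\kappa=1$.

\begin{thm}\label{thm:poly}
There is $p=p(d)$ with the following property. Let $\kappa=1$, $B\ge\max(2,\log N,\|\nabla V\|_\infty)$ and $\rho_0\ge e^{-M}\pi$. Then for all $t\ge0$,
\[
\EE\|r^N_t-\pi\|_{L^1}\le2Me^{-t}+B^pe^{2M}(1+t)^2\big(h^{1/2}+h^{-d}N^{-1/2}\big).
\]
\end{thm}

For $M\ge1$, accuracy $\delta$ is therefore reached at time $\log(4M/\delta)$, whatever the barrier, with $N$ polynomial in $\|\nabla V\|_\infty$, $e^M$ and $1/\delta$.

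For the main theorem we assume that, for some $B\ge\max(2,\log N)$,
\begin{equation}\label{eq:A}
\begin{gathered}
\log\pi\text{ and }\log\rho_0\text{ extend holomorphically to }\{\max\nolimits_j|\operatorname{Im}z_j|<1/B\},\\
\text{both are bounded there by }B,\quad\text{and}\quad\rho_0\ge\pi/B\text{ on }\T^d.
\end{gathered}
\end{equation}
This allows barriers of height comparable to $B$. We call
\[
\Omega=\{x\in\T^d:\pi(x)\ge1/B\}
\]
the bulk; it carries mass at least $1-1/B$. Let $\omega$ be the supremum of $\pi$ over its local maxima outside $\Omega$, with $\omega=0$ if there are none. We write $\osc_\Omega f=\sup_\Omega f-\inf_\Omega f$. The quantity $\osc_\Omega\log(r^N_t/\pi)$ bounds the error in the free energy difference $\log(\pi(A)/\pi(A'))$ for all sets $A,A'\subset\Omega$ of positive measure.

\begin{thm}\label{thm:main}
Let $q=5d+12$. There is $p=p(d)$ with the following property. Assume \eqref{eq:A}, and let
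\[
h\le B^{-p},\qquad \frac1{Nh^q}\le\eps\le h^q .
\]
Suppose that either
\begin{enumerate}
\item[(a)] $0\le\kappa\le\eps h$ and $T=2/\eps$; or
\item[(b)] $\kappa=\eps$, $\omega^2\le\eps h^q$, and $T\ge2/\eps$ is any multiple of $1/\eps$.
\end{enumerate}
Then the following statements hold together with probability at least $1-(1+\eps T)\exp(-N\eps h^q)$.
\begin{enumerate}
\item[(i)] For all $t\le T$, $\ \|r^N_t-\pi\|_\infty\le B^pe^{-t}+\sqrt\eps$.
\item[(ii)] For all $t\in[4\log N,\,T-1/\eps]$,
\begin{equation}\label{eq:sharp}
\eps\int_t^{t+1/\eps}\Big[\osc_\Omega\Big(\log\frac{r^N_s}{\pi}+\frac{\kappa h^2}{2}\cL\Big(\frac{\Delta\pi}{\pi}\Big)\Big)\Big]^2ds\le\eps^2h^5,
\end{equation}
and
\begin{equation}\label{eq:rate}
\Big(\eps\int_t^{t+1/\eps}\Big[\osc_\Omega\log\frac{r^N_s}{\pi}\Big]^2ds\Big)^{1/2}\le\eps .
\end{equation}
\item[(iii)] The total jump intensity satisfies $\int_0^T\sum_i|\Lambda_t(x^i_t)|\,dt\le N(B^p+\eps T)$.
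\end{enumerate}
\end{thm}

Case (a) makes no assumption on the number, weights or arrangement of the modes. Case (b) shows that the accuracy persists over very many diffusion times $1/\kappa$. A direct substitution gives the following.

\begin{cor}\label{cor}
Assume \eqref{eq:A} and $N\ge B^{2pq+2}$. Take $h=B^{-p}$ and
\[
\eps=\frac{B^{pq+2}}{N}.
\]
Then \textup{(i)--(iii)} hold with probability at least $1-(1+\eps T)e^{-B^2}$ in case \textup{(a)}, and also in case \textup{(b)} provided that $\omega\le N^{-1/2}$.
\end{cor}

The particles arrange themselves along an approximate deconvolution of $\pi$. This is why the bias of $r^N_t$ in \eqref{eq:sharp} has order $\kappa h^2$, in place of the usual order $h^2$ of a kernel estimate.

\section{Illustrative examples}

\subsection{A fixed target.}
Fix a real analytic $V$ and let $\rho_0\equiv1$. For large $N$, assumption \eqref{eq:A} holds with $B=\log N$, and then $\Omega=\T^d$ and $\omega=0$. Since $r^N_t$ and $\pi$ are probability densities, $\|\log(r^N_t/\pi)\|_\infty$ is at most the oscillation of $\log(r^N_t/\pi)$. Apply Corollary \ref{cor} in case (b). With probability tending to one, the root mean square of $\|\log(r^N_s/\pi)\|_\infty$ is at most
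\[
\frac{(\log N)^{pq+2}}{N}
\]
on every window of length $1/\kappa$ between the times $4\log N$ and $\exp(\frac12\log^2N)$. The dimension affects only the power of the logarithm.

If $V$ is not constant, neither is $\cL(\Delta\pi/\pi)$. Indeed, this function has mean zero under $\pi$, and if it vanishes then $\Delta\pi/\pi$ is constant, hence zero. So \eqref{eq:sharp} shows that the error has exact order $\kappa h^2$.

\subsection{Several wells at low temperature.}
Let $V=\beta U+\text{const}$, with $U$ fixed and real analytic and $\beta$ large, and let $\rho_0\equiv1$. Since $\pi\le C\beta^{d/2}$, assumption \eqref{eq:A} holds with $B=\max(C\beta^d,\log N)$, and $\Omega$ contains all global minima of $U$. An analytic function on $\T^d$ has finitely many critical values, so $\omega\le e^{-c\beta}$.

Once $N$ exceeds a fixed power of $\beta$, BDLS thus computes free energy differences in $\Omega$ with error $\mathrm{poly}(\beta,\log N)/N$. Case (a) applies to all such $N$. Case (b) applies when $N\le e^{2c\beta}$, and to all such $N$ if every local minimum is global, as for the double well of \cite[Section 4.2]{LLN}. Independent Langevin particles in general need a time exponential in $\beta$ to equilibrate between wells, and their error is then of order $N^{-1/2}$.

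\section{Conclusion}
BDLS inherits the barrier-free convergence of its mean field equation with polynomially many particles. With slow diffusion its error is about the square of the Monte Carlo error. These results have definite limits. The exponents grow with $d$, and time is not discretized. The initial law must cover the target, so nothing is claimed about the discovery of modes. The rate $1/N$ is proved on the bulk and on average in time; elsewhere we obtain only (i).

\appendix

\section{Proof of Theorem \ref{thm:poly}}

In all appendices, $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le B^CY$, where $C$ depends only on $d$. We write $Z$ for a standard Gaussian vector and $G=K_{h/\sqrt2}$, so that $K=G*G$.

Let $\mu\ne0$ be a finite positive measure. On a cube $A$ of side at most $h$ we have $K*\mu\ge ch^{-d}\mu(A)$. Hence the measure $\sigma=\mu/(K*\mu)$ satisfies $\sigma(A)\le Ch^d$, and so
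\begin{equation}\label{eq:pack}
\sigma(\T^d)+\|G*\sigma\|_\infty\le C .
\end{equation}

In the rest of this appendix we drop the superscript from $\mu^N_s$ and $r^N_s$. We may assume $h^{-d}\le\sqrt N$, since otherwise the bound is trivial. We have $|V|\lesssim1$, because $V$ vanishes somewhere. At each particle $K(0)/N\le r_s\le K(0)$, and therefore $|\Lambda_s|\lesssim1$ there. Fix $t$ and put
\[
\delta=(1+t)(h^{1/2}+h^{-d}N^{-1/2}).
\]
Let $P_s=e^{s\cL}$. By Girsanov's theorem and Pinsker's inequality, for every signed measure $\sigma$ and every $a>0$,
\begin{equation}\label{eq:gir}
\|P^*_{a^2/2}\sigma-K_a*\sigma\|_1\le Ba\,|\sigma|(\T^d).
\end{equation}

\emph{Step 1: removing the noise.} Define the random signed density
\[
\tilde\rho_s=P_s^*\rho_0-\int_0^sP^*_{s-u}(\Lambda_u\mu_u)\,du,\qquad\|\tilde\rho_s\|_1\lesssim1+t\quad(s\le t).
\]
For smooth $\varphi$ let $\varphi_u=P_{s-u}\varphi$. By It\^o's formula, $(\mu_s-\tilde\rho_s)(\varphi)$ equals $(\mu_0-\rho_0)(\varphi_0)$ plus a martingale. Its jumps have size at most $2\|\varphi\|_\infty/N$ and total rate $O(N)$. Its Brownian part has variance $\frac2N\EE\int_0^s\mu_u(|\nabla\varphi_u|^2)\,du$. Since $(\partial_u+\cL)\varphi_u^2=2|\nabla\varphi_u|^2$,
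\[
2\,\EE\int_0^s\mu_u(|\nabla\varphi_u|^2)\,du\le\EE\mu_s(\varphi^2)+\EE\int_0^s\mu_u(\Lambda_u\varphi_u^2)\,du\lesssim(1+t)\|\varphi\|_\infty^2 .
\]
Thus $\EE|(\mu_s-\tilde\rho_s)(\varphi)|^2\lesssim(1+t)\|\varphi\|_\infty^2/N$. Taking for $\varphi$ the translates of $G$ and $h\partial_jG$ gives
\begin{equation}\label{eq:noise1}
\EE\|G*(\mu_s-\tilde\rho_s)\|_1+h\,\EE\|\nabla G*(\mu_s-\tilde\rho_s)\|_1\lesssim\delta .
\end{equation}
For $s\ge h/2$, Duhamel's formula and \eqref{eq:gir} give $\|\tilde\rho_s-K_{\sqrt h}*\tilde\rho_{s-h/2}\|_1\lesssim\delta$. Also $h\|\nabla G\|_1\le C$ and $h\|\nabla K_{\sqrt h}\|_1\le C\sqrt h$. With $f_s=P^*_{h^2/2}\tilde\rho_s$, we conclude from \eqref{eq:gir} and \eqref{eq:noise1} that
\begin{equation}\label{eq:reg}
h\,\EE\|\nabla G*\mu_s\|_1\lesssim\delta\quad(h/2\le s\le t),\qquad\EE\|f_s-r_s\|_1\lesssim\delta\quad(0\le s\le t).
\end{equation}

\emph{Step 2: the birth-death term.} We omit the time index. If $y$ is a particle and $z\in\R^d$, then $K(hz)/N\le r(y+hz)\le K(0)$. Hence $|\log r(y+hz)-\log r(y)|\lesssim1+|z|^2$. Together with $|\log(1+x)|\le2|x|$ for $|x|\le1/2$, this gives
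\[
|\log r(y+hz)-\log r(y)|\lesssim(1+|z|^2)\frac{|r(y+hz)-r(y)|}{r(y)} .
\]
The numerator is at most $h|z|\int_0^1(G*|\nabla G*\mu|)(y+\theta hz)\,d\theta$. Integrate in $y$ against $\mu$ using \eqref{eq:pack}, and average over $z=Z$. With $\ell=\log(r/\pi)$ and $|\nabla V|\le B$ we find
\[
\|K*(\ell\mu)-r\ell\|_1\le\int\EE_Z|\ell(y+hZ)-\ell(y)|\,\mu(dy)\lesssim h+h\|\nabla G*\mu\|_1 .
\]
Put $S_s=P^*_{h^2/2}(\Lambda_s\mu_s)$, $c_s=\mu_s(\ell_s)$ and $e_s=\|S_s-r_s\ell_s+c_sr_s\|_1$. By \eqref{eq:gir}, $e_s\lesssim h+h\|\nabla G*\mu_s\|_1$, and this is always $O(1)$. Therefore \eqref{eq:reg} gives $\int_0^t\EE e_s\,ds\lesssim(1+t)\delta$. Since $\int S_s=0$ and $\int r_s\ell_s\ge0$, we also have $c_s\ge-e_s$.

\emph{Step 3: comparison with a subsolution.} Let $a_s=\exp(-Me^{-s})$, $w_s=a_s\pi-f_s$ and $\Phi_s=\int(w_s)_+$. Then $\Phi_0=0$, and $w$ is a mild solution of $\partial_sw=\cL^*w+F$, where $F=a'\pi+S$ is bounded and right continuous in $L^1$. Thus $w_{s+u}=P_u^*(w_s+uF_s)+o(u)$ in $L^1$. The operator $P_u^*$ does not increase the integral of the positive part, so the upper right derivative of the continuous function $\Phi$ satisfies
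\[
D^+\Phi_s\le\int_{\{w_s\ge0\}}(F_s)_+\le\int_{\{w_s\ge0\}}(a_s'\pi+r_s\ell_s)_++2e_s .
\]
Now
\[
a'\pi+r\ell=r\log\frac{r}{a\pi}+Me^{-s}(a\pi-r).
\]
On $\{w\ge0\}$ we have $(r-a\pi)_+\le|r-f|$ and $a\pi-r\le w+|r-f|$. For $r\ge a\pi$,
\[
r\log\frac r{a\pi}\le(r-a\pi)\Big(1+\log\frac r{a\pi}\Big)\lesssim(1+M)(r-a\pi).
\]
Hence $D^+\Phi_s\le Me^{-s}\Phi_s+B^C(1+M)\|r_s-f_s\|_1+2e_s$. Gronwall's lemma gives $\EE\Phi_t\lesssim e^{2M}(1+t)\delta$. Finally,
\[
\|r_t-\pi\|_1=2\int(\pi-r_t)_+\le2(1-a_t)+2\Phi_t+2\|f_t-r_t\|_1
\]
and $1-a_t\le Me^{-t}$. This proves the theorem. \qed

\section{Deterministic estimates for Theorem \ref{thm:main}}

We now assume the hypotheses of Theorem \ref{thm:main}, and $\mu_t,r_t$ are again as in \eqref{eq:unnorm}. The exponents $C$ do not depend on $p$, which is chosen last. Thus each of the finitely many factors $B^C$ below is at most $h^{-1/2}$. Since $h^{-2q}\le N\le e^B$, a large $p$ also forces $B$ to be large. In particular, Gaussian tails of size $O(h^{-2d-2}e^{-B^2/8})$ are at most $N^{-10}$.

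Let $\|\cdot\|_{[a]}$ be the supremum norm on the strip $\{\max_j|\operatorname{Im}z_j|<a\}$, and let $\|\cdot\|_*=\|\cdot\|_{[1/(2B)]}$. By Cauchy's estimates, $\log\pi$ and $\log\rho_0$ have Lipschitz constants $O(1)$. Hence $\pi,\rho_0\lesssim1$. Put $u_0=\log(\rho_0/\pi)$ and $t_1=\log(4B)$.

\subsection{A reference solution.}

\begin{lem}\label{lem:ref}
There is a deterministic smooth positive function $\nu_t$, $t\ge0$, with $\nu_0=\rho_0$ and the following properties. With $\bar\nu_t=K*\nu_t$ and $\lambda_t=\log(\bar\nu_t/\pi)$,
\begin{gather}
\partial_t\nu_t=\kappa\cL^*\nu_t-\lambda_t\nu_t+\varrho_t\nu_t,\qquad\|\varrho_t\|_\infty\le N^{-10},\label{eq:ref1}\\
\|\lambda_t\|_*\lesssim e^{-t}+\eps h^2,\label{eq:ref2}\\
\lambda_t=e^{-t}u_0-\frac{\kappa h^2}2\cL\Big(\frac{\Delta\pi}{\pi}\Big)+O(he^{-t/2}+\eps h^3).\label{eq:ref3}
\end{gather}
Moreover $\pi/(2B)\le\nu_t\le2\max(\pi,\rho_0)$. For $t\ge t_1$, both $\nu_t/\pi$ and $\bar\nu_t/\pi$ lie in $[1/2,2]$.
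\end{lem}

\begin{proof}
Write $\nu=\pi e^u$. Then $\lambda=u+R(u)$, where
\[
R(u)(z)=\log\EE\exp\big(w(z+hZ)-w(z)\big),\qquad w=u-V,
\]
and \eqref{eq:ref1} becomes
\[
\partial_tu=-u+F(u)+\varrho,\qquad F(u)=\kappa(\cL u+\nabla u\cdot\nabla u)-R(u).
\]
Let $n=\lceil B\rceil$ and $a_j=\frac1B\big(1-\frac{j}{4(n+1)}\big)$ for $0\le j\le n+1$. Suppose that $u$ and $\tilde u$ are holomorphic and bounded by $3B$ on the strip of width $a_j$. On the strip of width $a_{j+1}$, Cauchy's estimates give $|w(z+hZ)-w(z)|\lesssim h|Z|$. The same increment of $u-\tilde u$ is $O(h|Z|\,\|u-\tilde u\|_{[a_j]})$. So the expectation defining $R$ is $1+O(h)$, and its principal logarithm is well defined. Since $\kappa\le h$, there is $\theta\lesssim h$ such that
\[
\|F(u)\|_{[a_{j+1}]}\le\theta,\qquad\|F(u)-F(\tilde u)\|_{[a_{j+1}]}\le\theta\|u-\tilde u\|_{[a_j]},
\]
and the same bounds hold for $R$. Define
\[
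u^0_t=e^{-t}u_0,\quad u^{j+1}_t=e^{-t}u_0+\int_0^te^{s-t}F(u^j_s)\,ds,\qquad v^0=0,\quad v^{j+1}=F(v^j).
\]
By induction, on the strip of width $a_j$,
\[
|u^j_t-e^{-t}u_0|\le\theta,\qquad|u^j_t-u^{j-1}_t|\le\theta^j,\qquad|v^j-v^{j-1}|\le\theta^{j-1}\|v^1\|_{[a_1]} .
\]
Take $u=u^n$ and $v=v^n$. Then $\varrho=F(u^{n-1})-F(u^n)$ and $v-F(v)$ are both at most $\theta^{n+1}\le N^{-10}$. This proves \eqref{eq:ref1}. The pointwise bounds on $\nu_t$ and $\bar\nu_t$ follow from $|u_t-e^{-t}u_0|\le\theta$, $|R(u_t)|\le\theta$ and $-\log B\le u_0\le2B$.

Taylor expansion gives $v^1=-R(0)=-h^2\Delta\pi/(2\pi)+O(h^3)$, and hence $v=v^1+O(h^3)$. Consequently, in the norm $\|\cdot\|_*$,
\begin{equation}\label{eq:linf}
v+R(v)=v-F(v)+\kappa(\cL v+\nabla v\cdot\nabla v)=-\frac{\kappa h^2}2\cL\Big(\frac{\Delta\pi}\pi\Big)+O(\eps h^3).
\end{equation}
Next we claim that $\|u^j_t-v^j\|_{[a_j]}\le3Be^{-(1-\theta)t}$. This is true for $j=0$. If it is true for $j$, then
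\[
u^{j+1}_t-v^{j+1}-e^{-t}u_0=-e^{-t}v^{j+1}+\int_0^te^{s-t}\big(F(u^j_s)-F(v^j)\big)\,ds
\]
is bounded by $\theta e^{-t}+3Be^{-t}(e^{\theta t}-1)$. This proves the claim for $j+1$, and the same bound is $O(he^{-t/2})$.

It follows that $\lambda_t-v-R(v)$ equals $e^{-t}u_0+O(he^{-t/2})$ and is also $O(e^{-(1-\theta)t})$. Since $\theta\le1/(20B)$, separating the cases $t\le10\log N$ and $t>10\log N$ gives $e^{-(1-\theta)t}\le2e^{-t}+N^{-9}$. Together with \eqref{eq:linf}, this yields \eqref{eq:ref2} and \eqref{eq:ref3}.
\end{proof}

\subsection{The modulated energy.}
The Gaussian energy in \eqref{eq:H} hardly sees the arrangement of the particles on scales far below $h$. We add a small term that does. Let $k$ range over the dual lattice, so that $\hat K(k)=e^{-h^2|k|^2/2}$, and set
\[
\hat J(k)=e^{-h^2|k|},\qquad\eta=\eps h^{2d+1},\qquad Q=K+\eta J .
\]
Then $Q(0)\lesssim h^{-d}$ and $\sum_k|k|^2\hat Q(k)\lesssim h^{-d-2}$. Let $\|\xi\|_Q^2=\sum_k\hat Q(k)|\hat\xi(k)|^2$, with inner product $\langle\cdot,\cdot\rangle_Q$. Omitting the time index, define
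\begin{gather*}
\xi=\mu-\nu,\qquad g=K*\xi=r-\bar\nu,\qquad\zeta=\log(r/\bar\nu),\\
\cE=\|\xi\|_Q^2,\qquad\cI=\|\nabla\xi\|_Q^2,\qquad D=\int g\zeta\,d\mu .
\end{gather*}
We shall use the elementary bounds
\begin{equation}\label{eq:elem}
g\zeta\ge\frac{g^2}{\max(r,\bar\nu)},\qquad\|J*\xi\|_\infty\le\sum_k\hat J(k)|\hat\xi(k)|\lesssim h^{-d}\sqrt{\cE/\eta}.
\end{equation}

\begin{lem}\label{lem:mult}
If $\varphi$ is real on $\T^d$ and holomorphic with $\|\varphi\|_*<\infty$, then
\[
\|\varphi\xi\|_Q\lesssim\|\varphi\|_*\sqrt{\cE},\qquad\langle\xi,\varphi\xi\rangle_Q\le\big(\max\nolimits_{\T^d}\varphi+B^Ch\|\varphi\|_*\big)\cE .
\]
\end{lem}

\begin{proof}
Write $\hat Q(k)=f(|k|)$. Then $|f'(s)|/f(s)\le h^2+h^2se^{-h^2s^2/2}/f(s)$. If $x=hs\le B$, the last term is at most $Bh$. If $x\ge B$, it is at most $hxe^{-x^2/2+x}/\eta\le h$, because $\eta\ge1/N\ge e^{-B}$. So $\log\hat Q$ is $2Bh$-Lipschitz.

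Let $\mathcal Q$ be the Fourier multiplier with symbol $\hat Q^{1/2}$. Since $|\hat\varphi(l)|\le\|\varphi\|_*e^{-|l|/(2B)}$, Young's inequality gives
\[
\|\mathcal Q(\varphi\xi)-\varphi\mathcal Q\xi\|_2\le\sum_l|\hat\varphi(l)|\big(e^{Bh|l|}-1\big)\|\mathcal Q\xi\|_2\lesssim h\|\varphi\|_*\sqrt{\cE}.
\]
Both claims follow.
\end{proof}

In the next three lemmas we fix a time and assume that
\begin{equation}\label{eq:S}
\cE\le B^3E_*,\qquad\text{where }E_*=\eps h^{4d+6}.
\end{equation}
We have $|m-\int\nu|\le\sqrt{\cE}$ and $\|g\|_\infty^2\le K(0)\cE$. So \eqref{eq:S} implies
\begin{equation}\label{eq:m}
\frac1{4B}\le m\le5,\qquad\|g\|_\infty\lesssim h\sqrt\eps .
\end{equation}

\subsection{What the dissipation controls.}
First, it controls the jump rates, even in regions where $\pi$ is exponentially small.

\begin{lem}\label{lem:act}
Under \eqref{eq:S}, $\ \mu^N(|\Lambda|)\lesssim e^{-t}+\eps h^2+\sqrt D$.
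\end{lem}

\begin{proof}
We claim that $|\zeta|\lesssim|g|/r$. If $\bar\nu\ge r/2$, then $|\zeta|\le|g|/\min(r,\bar\nu)\le2|g|/r$. Otherwise $|g|/r\ge1/2$, while $0<\zeta\lesssim1$ because $r\lesssim1$ and $\bar\nu\ge e^{-B}/(2B)$. This proves the claim, and hence $\zeta^2\lesssim g\zeta/r$. By the Cauchy-Schwarz inequality and \eqref{eq:pack},
\[
\mu(|\zeta|)\lesssim\sqrt D\,\Big(\int\frac{d\mu}r\Big)^{1/2}\lesssim\sqrt D .
\]
Since $\Lambda=\zeta+\lambda-\mu^N(\zeta+\lambda)$, the lemma follows from \eqref{eq:ref2} and \eqref{eq:m}.
\end{proof}

Second, although $D$ involves $g$ only at the particles, it controls $g$ everywhere in the bulk.

\begin{lem}\label{lem:samp}
Under \eqref{eq:S} and for $t\ge t_1$, $\ \sup_\Omega|\zeta|\lesssim h^{-d}\sqrt D+N^{-4}$.
\end{lem}

\begin{proof}
Let $\pi(x)\ge1/(2B)$. Since $\hat K_{h^2}\le\sqrt e\,\hat J$, \eqref{eq:elem} and \eqref{eq:S} give $\|K_{h^2}*\xi\|_\infty\lesssim h^2$. As $K_{h^2}*\nu(x)\ge c/B$, we get $K_{h^2}*\mu(x)\ge c/(2B)$. After discarding a Gaussian tail, we see that the ball of radius $Bh^2$ about $x$ has $\mu$-mass at least $c'h^{2d}/B$. By \eqref{eq:elem} and $\max(r,\bar\nu)\lesssim1$, this ball contains a point where $g^2\lesssim h^{-2d}D$. Therefore
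\begin{equation}\label{eq:s1}
|g(x)|\lesssim h^{-d}\sqrt D+h^2\sup_{|y-x|\le Bh^2}|\nabla g(y)| .
\end{equation}

Next we prove a local Bernstein inequality. Define $\Psi$ on $\R^d$ by $\hat\Psi(k)=\mathbb P(|hk+Z|\le2B)$. Then $\Psi(x)$ is a constant multiple of $e^{-|x|^2/(2h^2)}\int_{|k|\le2B/h}e^{ik\cdot x}dk$, and so
\[
|\nabla\Psi(x)|\lesssim h^{-d-1}e^{-|x|^2/(4h^2)} .
\]
We have $|\hat g|\le9\hat K$. For $|k|\le B/h$ we have $1-\hat\Psi(k)\le Ce^{-B^2/4}$, and for the other $k$ we have $\hat K\le e^{-B^2/4}\hat K^{1/2}$. Hence $\|\nabla g-\nabla\Psi*g\|_\infty\le N^{-10}$. Discarding the tail of $\nabla\Psi$,
\[
|\nabla g(y)|\lesssim h^{-1}\sup_{|y'-y|\le Bh}|g(y')|+N^{-10}.
\]
Inserted in \eqref{eq:s1}, this gives
\[
|g(x)|\le B^C\big(h^{-d}\sqrt D+N^{-4}\big)+e^{-4}\sup_{|y-x|\le2Bh}|g(y)| .
\]
Start from $x\in\Omega$ and iterate $\lceil B\rceil$ times. All points that occur are within distance $4B^2h$ of $\Omega$, where $\pi\ge1/(2B)$. Since $e^{-4B}\|g\|_\infty\le N^{-4}$, we obtain $\sup_\Omega|g|\lesssim h^{-d}\sqrt D+N^{-4}$. On $\Omega$ we have $\bar\nu\ge1/(2B)$ and $|g|\le\bar\nu/2$, so $|\zeta|\le4B|g|$.
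\end{proof}

Third, together with the diffusive dissipation it controls the whole energy. No functional inequality for $\pi$ is needed.

\begin{lem}\label{lem:coer}
Under \eqref{eq:S} and for $t\ge t_1$, $\ \cE\lesssim h\cI+h^{-1}D+\omega^2+N^{-3}$.
\end{lem}

\begin{proof}
Splitting the Fourier sum at $h|k|=1$ gives $\cE\le2e\|g\|_2^2+h^2\cI$. It remains to bound $\|g\|_2^2$. Note that $|\nabla\log\bar\nu|\lesssim1$ by \eqref{eq:ref2}.

\emph{Step 1: the occupied region $U=\{r\ge\bar\nu/4\}$.} Let $\mathbb B_x$ be the ball of radius $Bh$ about $x$, and let $o(x)=\sup_{y\in\mathbb B_x}|g(y)-g(x)|$. The function $G^\sharp(x)=\sup_{\mathbb B_x}G$ has integral $O(1)$, and $o\le Bh\,G^\sharp*|\nabla G*\xi|$. Hence $\|o\|_2^2\lesssim h^2\cI$.

Let $x\in U$, so that $|g(x)|\le3r(x)$. Suppose that $r(x)\ge N^{-2}$ and $o(x)\le|g(x)|/2$. On $\mathbb B_x$ we then have $|g|\ge|g(x)|/2$, $\bar\nu\le8r(x)$ and $r\le\bar\nu+|g|\le13r(x)$. By \eqref{eq:elem}, $g\zeta\ge g(x)^2/(52r(x))$ there. After discarding a Gaussian tail we also have $\mu(\mathbb B_x)\ge ch^dr(x)$. Including the two excluded cases, for every $x\in U$,
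\[
g(x)^2\le9N^{-4}+4o(x)^2+Ch^{-d}\int_{\mathbb B_x}g\zeta\,d\mu .
\]
Integration in $x$ gives
\begin{equation}\label{eq:occ}
\int_Ug^2\lesssim h^2\cI+D+N^{-4}.
\end{equation}

\emph{Step 2: the interface.} Let $\chi$ equal $1$ on $[0,\frac14]$, vanish on $[\frac12,\infty)$ and be linear in between. Put $z=\chi(r/\bar\nu)$. Outside $U$ we have $|g|\le2\pi$ and $z=1$, so
\begin{equation}\label{eq:out}
\int_{U^c}g^2\le4\int z\pi^2 .
\end{equation}
The gradient of $z$ is supported in $\{\frac14\le r/\bar\nu\le\frac12\}\subset U$, where $|g|\ge\pi/4$. Since $\nabla(r/\bar\nu)=(\nabla g-g\nabla\log\bar\nu)/\bar\nu$, on this set $\pi^2|\nabla z|\lesssim|g||\nabla g|+g^2$. Using $\|\nabla g\|_2^2\le\cI$,
\begin{equation}\label{eq:inter}
\int\pi^2|\nabla z|\lesssim h\cI+h^{-1}\int_Ug^2 .
\end{equation}

\emph{Step 3: the empty region.} We claim that
\begin{equation}\label{eq:empty}
\int z\pi^2\lesssim\int\pi^2|\nabla z|+\omega^2 .
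\end{equation}
Partition $\T^d$ into $O(1)$ equal cubes $A$, so small that $\pi$ varies by a factor at most $2$ on each tripled cube $3A$. The cubes on which $\pi\le\omega$ contribute at most $\omega^2$ in total.

Let $A$ contain a point $x$ with $\pi(x)>\omega$. On the connected component of $\{\pi>\pi(x)/2\}$ containing $x$, the function $\pi$ attains its maximum. The maximizer is a local maximum with value above $\omega$, so it lies in $\Omega$. By \eqref{eq:m}, $z$ vanishes on the cube containing it. Join that cube to $A$ by a chain of distinct cubes that meet the component, with consecutive cubes touching. By the $L^1$ Poincar\'e inequality, the means of $z$ over consecutive cubes $A',A''$ differ by $O(\int_{3A'}|\nabla z|)$. Also $\pi\ge\pi(x)/4$ on $3A'$. Summing along the chain gives $\int_Az\pi^2\lesssim\int\pi^2|\nabla z|$, and summing over $A$ gives \eqref{eq:empty}.

The lemma follows from \eqref{eq:occ}--\eqref{eq:empty}.
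\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Put $H=N\eps h^q\ge1$ and $\gamma=8H/E_*$. The energy is a smooth function of $t$, $m_t$ and the particle positions. Write
\[
d\cE_t=\mathsf b_t\,dt+d\mathcal M_t,\qquad d\langle\mathcal M\rangle_t=\mathsf c_t\,dt,
\]
where $\langle\mathcal M\rangle$ is the predictable quadratic variation of the martingale $\mathcal M$. In Steps 1 and 2 we assume \eqref{eq:S}.

\emph{Step 1: It\^o's formula.} By \eqref{eq:unnorm} and \eqref{eq:ref1}, the drift of $\xi$ is $\kappa\cL^*\xi-\zeta\mu-\lambda\xi-\varrho\nu$.

The Brownian motions add the correction $2\kappa m^2|\Delta Q(0)|/N$ to $\mathsf b$. Their contribution to $\mathsf c$ is
\[
\frac{8\kappa m^2}N\mu^N(|\nabla Q*\xi|^2)\lesssim\frac{\kappa h^{-d-2}\cE}N .
\]
A jump changes $\mu$ by a measure $\sigma=\frac mN(\delta_{x^j}-\delta_{x^i})$ with $\|\sigma\|_Q\lesssim h^{-d/2}/N\le\sqrt{E_*}$. It changes $\cE$ by
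\begin{equation}\label{eq:jump}
2\langle\xi,\sigma\rangle_Q+\|\sigma\|_Q^2=O\big(h^{-d/2}\sqrt{E_*}/N\big).
\end{equation}
Jumps occur at total rate $N\mu^N(|\Lambda|)$. With $\mathsf n=\big(h^{-d}\mu^N(|\Lambda|)+\kappa h^{-d-2}\big)/N$ we therefore have
\[
\mathsf b=2\langle\xi,\kappa\cL^*\xi-\zeta\mu-\lambda\xi-\varrho\nu\rangle_Q+O(\mathsf n),\qquad\mathsf c\lesssim E_*\mathsf n .
\]
By Lemma \ref{lem:act} and the identity $\eps h^{q-d-2}=h^4E_*$,
\[
\mathsf n+\gamma\mathsf c\lesssim H\mathsf n\lesssim h^4E_*\big(e^{-t}+\eps+\sqrt D\big).
\]

\emph{Step 2: the drift inequality.} We estimate the four terms of the inner product. Lemma \ref{lem:mult} applied to $\partial_jV$ gives
\[
2\kappa\langle\xi,\cL^*\xi\rangle_Q=-2\kappa\cI-2\kappa\langle\nabla\xi,\xi\nabla V\rangle_Q\le-\kappa\cI+B^{C_1}\kappa\cE .
\]
By \eqref{eq:elem} and the choice of $\eta$,
\[
-2\langle\xi,\zeta\mu\rangle_Q=-2D-2\eta\int(J*\xi)\zeta\,d\mu\le-2D+B^C\sqrt{\eps h\cE D},
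\]
where we used $\mu(|\zeta|)\lesssim\sqrt D$ from the proof of Lemma \ref{lem:act}. By Lemma \ref{lem:mult}, \eqref{eq:ref2}, \eqref{eq:ref3} and $u_0\ge-\log B$,
\[
-2\langle\xi,\lambda\xi\rangle_Q\le\big(2e^{-t}\log B+e^{-t/2}+\eps\big)\cE .
\]
Finally $2|\langle\xi,\varrho\nu\rangle_Q|\le N^{-9}$, since $\hat Q\le2$. We absorb the two terms containing $\sqrt D$ by Young's inequality and obtain
\begin{equation}\label{eq:pre}
\mathsf b+3\gamma\mathsf c\le-D-\kappa\cI+\big(2e^{-t}\log B+e^{-t/2}+2\eps+B^{C_1}\kappa\big)\cE+hE_*(e^{-t}+\eps).
\end{equation}

Let $\alpha_t=2e^{-t}\log B+2e^{-t/2}$ in case (b), and add $4\eps$ to this in case (a). In both cases $\int_0^T\alpha_t\,dt\le2\log B+12\le3\log B$. We claim that
\begin{equation}\label{eq:drift}
\mathsf b+3\gamma\mathsf c\le-\tfrac12D+(\alpha_t-\eps)\cE+2hE_*(e^{-t}+\eps).
\end{equation}
In case (a) this follows from $B^{C_1}\kappa\le\eps$. In case (b) with $t\le t_1$, it follows from $(3+B^{C_1})\eps\le e^{-t/2}$. In case (b) with $t\ge t_1$, Lemma \ref{lem:coer} and $\omega^2+N^{-3}\le2\eps h^q$ give
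\[
(3+B^{C_1})\eps\cE\le\kappa\cI+\tfrac12D+hE_*\eps,
\]
and \eqref{eq:drift} follows again from \eqref{eq:pre}.

\emph{Step 3: the energy stays small.} Initially $\xi_0=\mu^N_0-\rho_0$ and $\EE\|\xi_0\|_Q^2\le Q(0)/N$. Changing one particle changes $\|\xi_0\|_Q$ by at most $2\sqrt{Q(0)}/N$. By the bounded differences inequality, with probability at least $1-e^{-H}$,
\[
\cE_0\le(1+\sqrt{2H})^2\,Q(0)/N\le E_*/2 .
\]

On the window $W_j=[j/\eps,(j+1)/\eps]\subset[0,T]$ define
\[
\Gamma_t=\exp\Big(\eps t-j-\int_0^t\alpha_s\,ds\Big)\in[B^{-3},e],\qquad Y_t=\Gamma_t\cE_t .
\]
Condition on the past, and suppose that $Y\le E_*/2$ at the start of $W_j$. Let $\tau$ be the first time in $W_j$ at which $Y\ge E_*$, or the end of $W_j$ if there is none. Before $\tau$, condition \eqref{eq:S} holds.

Let $\mathcal M'_t=\int_{j/\eps}^{t\wedge\tau}\Gamma\,d\mathcal M$. By \eqref{eq:jump}, the jumps of $\gamma\mathcal M'$ are $O(\sqrt\eps\,h^{q-5d/2-3})$, and hence at most $1$. Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp(\gamma\mathcal M'-\gamma^2\langle\mathcal M'\rangle)$ is a supermartingale. By the maximal inequality, with probability at least $1-e^{-H}$ we have
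\[
\mathcal M'_t\le\gamma\langle\mathcal M'\rangle_t+E_*/8\qquad\text{for all }t\in W_j .
\]
As $\Gamma^2\le3\Gamma$, inequality \eqref{eq:drift} then gives, for all $t\le\tau$,
\[
Y_t+\frac12\int_{j/\eps}^t\Gamma_sD_s\,ds\le\frac{E_*}2+\frac{E_*}8+12hE_*\le\frac{3E_*}4 .
\]
So the level $E_*$ is not reached in $W_j$. On passing to the next window $Y$ is divided by $e$, and hence it again starts below $E_*/2$. By induction, outside an event of probability at most $(1+\eps T)e^{-H}$,
\begin{equation}\label{eq:good}
\eqref{eq:S}\text{ holds on }[0,T],\qquad\text{and}\qquad\int_{W_j}D_s\,ds\lesssim E_*\quad\text{for every }j .
\end{equation}

\emph{Step 4: conclusion.} Assume \eqref{eq:good}. By \eqref{eq:m} and \eqref{eq:ref2},
\[
\|r_t-\pi\|_\infty\le\|g_t\|_\infty+\|\max(\bar\nu_t,\pi)\lambda_t\|_\infty\lesssim e^{-t}+h\sqrt\eps .
\]
Integrating over $\T^d$ gives the same bound for $|m_t-1|$. Since $r^N_t-\pi=(r_t-m_t\pi)/m_t$ and $m_t\ge1/(4B)$, this proves (i).

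For $s\ge4\log N$ we have $s\ge t_1$, because $N\ge B$, and also $e^{-s/2}\le\eps h^3$. By \eqref{eq:ref3},
\[
\log\frac{r^N_s}\pi+\frac{\kappa h^2}2\cL\Big(\frac{\Delta\pi}\pi\Big)=-\log m_s+\zeta_s+O(\eps h^3).
\]
The term $\log m_s$ does not affect the oscillation. An interval of length $1/\eps$ is covered by two windows, so Lemma \ref{lem:samp} and \eqref{eq:good} give
\[
\eps\int_t^{t+1/\eps}\sup_\Omega\zeta_s^2\,ds\lesssim\eps h^{-2d}E_*+N^{-8}\lesssim\eps^2h^6 .
\]
The left side of \eqref{eq:sharp} is thus $O(\eps^2h^6)$, which proves \eqref{eq:sharp}. Since $\kappa h^2|\cL(\Delta\pi/\pi)|\lesssim\eps h^2$, the triangle inequality gives \eqref{eq:rate}.

Finally, $\int_{W_j}\sqrt{D_s}\,ds\lesssim\sqrt{E_*/\eps}\le h^2$ by the Cauchy-Schwarz inequality. Lemma \ref{lem:act} now gives $\int_0^T\mu^N_t(|\Lambda_t|)\,dt\lesssim1+h^2\eps T$, which proves (iii). \qed

\end{document}
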